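\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb C}
\newcommand{\Ch}{\widehat{\mathbb C}}
\newcommand{\D}{\overline{\mathbb D}}
\newcommand{\E}{\mathcal E}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[How far can Carleman-Fourier linearization be improved?]
{How Far Can Carleman-Fourier Linearization Be Improved? Sharp Bounds for Linear Models of Scalar Trigonometric Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the scalar system $dx/dt=g(x)$ governed by a nonconstant complex trigonometric polynomial. We ask how well an $N$-dimensional linear system, with an arbitrary lifting and a linear read-out, can reproduce the harmonics $e^{ikx(t)}$ in the frequency range of $g$. On a finite time range, we prove that the error is at least $cN^{-4}\varrho^N$. Here $\varrho$ is determined by the capacity of the condenser formed by the initial states and the states that blow up within that range. The rate $\varrho$ is attained on forward invariant compact sets. We also find the exact rate on the entire time range in the basin of a sink.

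Suppose that $g$ has only nonnegative frequencies, and that the finite sections of its Carleman-Fourier linearization converge uniformly at rate $q<1$ on an upper half-plane of initial states. Then no such linear system reaches the rate $q/4$. The constant $4$ is sharp, and the system $dx/dt=i(1-e^{ix})$ studied by Chen, Motee and Sun is extremal. If only $e^{ix}$ is read out, then for almost every such $g$ whose mean has positive imaginary part, the rate on the entire time range exceeds $q/24$. In that setting the sharp constant as $q\to0$ is $16$.
\end{abstract}

\maketitle

\section{Introduction}

Linearization methods trade the nonlinearity of a dynamical system for dimension, so their cost depends on how fast the error decays as the dimension grows. In this paper, we study the fastest possible decay for the system
\begin{equation}\label{sys}
\frac{dx}{dt}=g(x)=\sum_{m=-M'}^{M}g_me^{imx},\qquad x(0)=x_0\in\C .
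\end{equation}
We assume that $M\ge1$, $M'\ge0$ and $g_M\ne0$, and that $g_{-M'}\neq0$ if $M'\ge1$. Every nonconstant trigonometric polynomial is of this form, possibly after the change $x\mapsto-x$. In the variable $z=e^{ix}$ the system reads
\begin{equation}\label{zsys}
\frac{dz}{dt}=f(z):=iz\sum_{m=-M'}^Mg_mz^m .
\end{equation}
Its state space is $X=\C$ if $M'=0$ and $X=\C\setminus\{0\}$ otherwise. We denote its flow by $\varphi_t$, and we put $I=\{-M',\dots,M\}\setminus\{0\}$ and $\D_r=\{|z|\le r\}$. Apart from its center, $\D_r$ corresponds to the half-plane $\Im x_0\ge\ln(1/r)$.

\medskip

Chen, Motee and Sun \cite{CMS25} describe a linearization of \eqref{sys} by a lifting operator and a projection. In the finite sections of their Carleman-Fourier linearization \cite{CMS24,CMS25,MS}, the harmonics $e^{ikx(t)}$ are approximated by components of the lifted state, and $x$ is recovered by a logarithm. They establish exponential convergence on a short time range \cite[Theorem 4.1]{CMS25}. They obtain it on the entire time range if $M'=0$, $\Im g_0>0$ and $\Im x_0$ is large \cite[Remark 4.2]{CMS25}. For the governing function
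\begin{equation}\label{case}
g(x)=a(1-e^{ix}),\qquad a=e^{i\phi},
\end{equation}
they show that the relative error of the $N$-th section is exactly $|e^{ix_0}(e^{iat}-1)|^N$. The analysis of this example cannot be sharpened, but a different linear system might do better.

To measure how much better, we keep the linear read-out of the harmonics and leave everything else free. A {\bf linear model} of dimension $N$ on a set $K\subset X$ consists of an arbitrary map $\Psi:K\to\C^N$, a matrix ${\bf A}\in\C^{N\times N}$ and vectors ${\bf c}_k\in\C^N$. The least error of such models is
\begin{equation}\label{EN}
\E_N(K,T)=\inf_{\Psi,{\bf A},{\bf c}_k}\ \max_{k\in I}\ \sup_{z\in K,\ 0\le t\le T}
\big|\varphi_t(z)^k-{\bf c}_k^{\mathsf T}e^{t{\bf A}}\Psi(z)\big| ,
\end{equation}
where $T=\infty$ stands for the range $[0,\infty)$. We write $\E^1_N(K,T)$ when only $k=1$ is required. For \eqref{case} the two quantities coincide. Affine lifted systems are covered at the price of one more dimension. Some restriction on the projection is necessary: for \eqref{case}, the single variable $e^{-ix}$ obeys an affine equation.

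\medskip

The answer is governed by the {\bf blow-up set}
$$
B_T=\Ch\setminus\{z\in X:\ \varphi_t(z)\text{ exists in $X$ for }0\le t\le T\},\qquad 0<T<\infty,
$$
a compact subset of the Riemann sphere $\Ch$. In Theorem \ref{finite.thm} we show that, for every compact $K$ disjoint from $B_T$,
$$
\E_N(K,T)\ge cN^{-4}\varrho^N,\qquad \varrho=\exp\big(-1/{\rm cap}(K,B_T)\big).
$$
If $K$ is forward invariant, then $\E_N(K,T)^{1/N}\to\varrho$. This includes every real $g$ with all real initial states, on every finite time range. Theorem \ref{infinite.thm} gives the exact rate for $T=\infty$ on any compact subset of the basin of a sink.

For $M'=0$, the finite sections see only the point of $B_T$ nearest to the origin, while the best model sees the whole set. Classical extremal problems of conformal mapping then limit the gain. If the finite sections converge on $\D_r$ at rate $q<1$, every sequence of linear models has rate greater than $q/4$ (Theorem \ref{four.thm}). The sharp form of this bound is attained by \eqref{case} with $a=i$. Theorem \ref{first.thm} treats the first harmonic alone, for $T=\infty$ and almost every $g$ with $M'=0$ and $\Im g_0>0$. Note that for $M'=0$ the field $f$ is an arbitrary nonlinear polynomial with $f(0)=0$. These bounds therefore apply equally to the classical Carleman linearization of such scalar equations.

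\medskip

Much of the earlier work gives upper bounds for a fixed lifting; see \cite{Amini,Boreale,CMS24,Forets}. Shifted expansions \cite{Wang} and conformal resummation \cite{Zhu} have been used to enlarge the region of convergence. The lower bounds that we know of address other questions. Hauser and H\"olz \cite{Hauser} bound the dimension needed for long-time prediction in terms of entropy. Pandita et al.\ \cite{Pandita} use complex singularities to bound the success probability of a class of quantum circuits. We are not aware of an earlier determination of the optimal exponential rate in \eqref{EN}.

The closest results come from approximation theory. The Kolmogorov widths of the class of {\em all} holomorphic functions bounded by one decay at the condenser rate, by work of Erokhin, Levin and Tikhomirov, Widom and others; see \cite{Bandtlow,Widom}. Zolotarev numbers bound the singular values of Cauchy and related matrices \cite{BT}, and widths are tied to model reduction of linear systems in \cite{Unger}. Two further steps are needed here. First, the functions $\varphi_t^k$ form only finitely many one-parameter families, and we must show that they are as hard to approximate as the whole class. We do so by integrating along trajectories that blow up, which rebuilds the Cauchy kernel from the flow (Lemma \ref{identity.lem}). Second, a good approximating space must be turned into a time-invariant linear system of the same dimension (Lemma \ref{galerkin.lem}).

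\smallskip

The paper is arranged in the following way. In Section \ref{rate.sec}, we state the optimal rates. In Section \ref{fs.sec}, we compare them with the finite-section approximation. In Section \ref{case.sec}, we evaluate them for \eqref{case} and two other governing functions. Appendix \ref{blow.app} describes the trajectories that blow up, and Appendices \ref{main.app} and \ref{first.app} contain the remaining proofs.

\section{Optimal Rate of Linear Models}\label{rate.sec}

In this section, we identify the rate of $\E_N(K,T)$ with a conformal invariant. For disjoint nonempty compact sets $K,B\subset\Ch$, the {\bf Zolotarev numbers} are
$$
Z_n(K,B)=\inf_R\frac{\max_K|R|}{\min_B|R|},
$$
where $R$ runs over the nonzero rational functions of degree at most $n$. Since $Z_{n+m}\le Z_nZ_m$, we may define
\begin{equation}\label{rho}
\varrho(K,B)=\lim_{n\to\infty}Z_n(K,B)^{1/n}=\inf_{n\ge1}Z_n(K,B)^{1/n}.
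\end{equation}
By a theorem of Gonchar \cite{Gonchar}, see also \cite[Section VIII.3]{ST},
$$
\varrho(K,B)=\exp(-1/{\rm cap}(K,B))<1,
$$
where ${\rm cap}$ is the condenser capacity. In particular, if $K$ and $B$ are nondegenerate continua, then $\varrho(K,B)=e^{-\ell}$. Here $\ell$ is the {\bf modulus} of the ring domain between them, that is, the ring is conformally equivalent to $\{1<|z|<e^{\ell}\}$.

We call $K\subset X$ {\bf forward invariant} if $\varphi_t(K)\subset K$ for all $t\ge0$.

\begin{theorem}\label{finite.thm}
Let $g$ be as in \eqref{sys}, let $0<T<\infty$, and let $K$ be a nonempty compact set disjoint from $B_T$. Then there is $c=c(g,K,T)>0$ such that
\begin{equation}\label{lower}
\E_N(K,T)\ge cN^{-4}\varrho(K,B_T)^N\quad\text{for all }N\ge1.
\end{equation}
If $K$ is forward invariant, then
\begin{equation}\label{exact}
\lim_{N\to\infty}\E_N(K,T)^{1/N}=\varrho(K,B_T),
\end{equation}
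and this rate is attained with liftings that are rational functions of $z=e^{ix}$.
\end{theorem}

A {\bf sink} is a point $z_*\in X$ with $f(z_*)=0$ and $\Re f'(z_*)<0$. One example is $z_*=0$ when $M'=0$ and $\Im g_0>0$. Another is $z_*=e^{ix_*}$ when $g(x_*)=0$ and $\Re g'(x_*)<0$. The basin of attraction $\Omega$ of a sink is a simply connected domain, and we put $B_\infty=\Ch\setminus\Omega$.

\begin{theorem}\label{infinite.thm}
Let $g$ be as in \eqref{sys}, let $z_*$ be a sink, and let $K$ be a nonempty compact subset of its basin. Put $K^+=\{z_*\}\cup\bigcup_{t\ge0}\varphi_t(K)$. Then
$$
\lim_{N\to\infty}\E_N(K,\infty)^{1/N}=\varrho(K^+,B_\infty).
$$
\end{theorem}

For a single nonconstant trajectory, the optimal exponent is thus the modulus of the basin slit along that trajectory. Both theorems are proved in Appendix \ref{main.app}.

\begin{remark}
A model on $K$ gives a model on $\bigcup_{0\le s\le S}\varphi_s(K)$: write each point in one way as $\varphi_s(z)$, and lift it to $e^{s{\bf A}}\Psi(z)$. Hence
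\begin{equation}\label{shift}
\E_N(K,S+T)\ge\E_N\Big(\bigcup_{0\le s\le S}\varphi_s(K),\,T\Big).
\end{equation}
Let $K$ be one point that is not an equilibrium, and let $S,T>0$. Then the union is a nondegenerate continuum, and $B_T$ contains one by Appendix \ref{blow.app}. So \eqref{lower} rules out superexponential convergence, even along one trajectory and on an arbitrarily short time range. As $\varrho(K,B)=0$ for a single point, this also shows that \eqref{exact} can fail without invariance. We do not determine the exact rate for general non-invariant sets when $T<\infty$.
\end{remark}

\section{Near-optimality of the Finite-section Approximation}\label{fs.sec}

In this section, we assume that $M'=0$. We allow $T=\infty$ if $\Im g_0>0$, in which case $B_\infty$ refers to the sink $0$. The $N$-th finite section of the Carleman-Fourier linearization is
\begin{equation}\label{section}
\frac{dz_{k,N}}{dt}=ik\sum_{l=k}^{\min(N,k+M)}g_{l-k}z_{l,N},\qquad z_{k,N}(0)=z^k,\quad 1\le k\le N.
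\end{equation}
For $N\ge M$ it is a linear model of dimension $N$. It is well known that $z_{k,N}(t)$ is the Taylor polynomial of degree $N$ of $z\mapsto\varphi_t(z)^k$; see for instance \cite[Lemma 23]{Das} for $k=1$. Indeed, these polynomials satisfy \eqref{section} because $\varphi_t(z)^l=O(z^l)$. Put
\begin{equation}\label{q}
d_T=\min_{\xi\in B_T}|\xi|,\qquad q=r/d_T\quad\text{for }0<r<d_T.
\end{equation}

\begin{lemma}\label{cf.lem}
The rate of the finite sections is exactly $q$. That is, if $K\subset\D_r$ contains a point of modulus $r$, then
$$
\limsup_{N\to\infty}\Big(\max_{1\le k\le M}\ \sup_{z\in K,\,0\le t\le T}|z_{k,N}(t)-\varphi_t(z)^k|\Big)^{1/N}=q,
$$
and the same holds for $k=1$ alone.
\end{lemma}

\begin{proof}
The maps $\varphi_t$, $0\le t\le T$, are uniformly bounded on compact subsets of $\{|z|<d_T\}$. So Cauchy's estimates give the upper bound.

Suppose that $T<\infty$ and that the error for $k=1$ is $O(q_1^N)$ with $0<q_1<q$. Subtracting consecutive sections shows that the $n$-th Taylor coefficient of $\varphi_t$ is $O((q_1/r)^n)$, uniformly in $t\le T$. Hence these maps are uniformly bounded on $\{|z|<d_T\}$. By continuous dependence, no solution starting on $|z|=d_T$ blows up by time $T$, a contradiction. The case $T=\infty$ follows, since $d_T\to d_\infty$ by Lemma \ref{basin.lem}.
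\end{proof}

For $0<s<1$, let
$$
\mu(s)=\frac\pi2\,\frac{\mathcal K(\sqrt{1-s^2})}{\mathcal K(s)},\qquad
\mathcal K(s)=\int_0^1\frac{du}{\sqrt{(1-u^2)(1-s^2u^2)}}.
$$
Then $\mu(s)<\ln(4/s)$, and the difference tends to zero as $s\to0$. We use two classical theorems; for these facts see \cite[Chapter II, \S\S1--2]{LV}.
\begin{itemize}
\item (Gr\"otzsch) A ring that separates $0$ and $s$ from the unit circle has modulus at most $\mu(s)$. Equality holds for the unit disc slit along $[0,s]$.
\item (Teichm\"uller) A ring that separates $\{0,z_1\}$ from $\{z_2,\infty\}$ has modulus at most $2\mu\big(\sqrt{|z_1|/(|z_1|+|z_2|)}\big)$. Equality holds for the complement of $[-|z_1|,0]\cup[|z_2|,\infty]$.
\end{itemize}

\begin{theorem}\label{four.thm}
Let $M'=0$, and let $q$ be as in \eqref{q}.
\begin{itemize}
\item[(i)] If $T<\infty$, or if $T=\infty$ and $\Im g_0>0$, then
\begin{equation}\label{four}
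\liminf_{N\to\infty}\E_N(\D_r,T)^{1/N}\ge e^{-\mu(q)}>\frac q4 .
\end{equation}
\item[(ii)] If $T=\infty$, $\Im g_0>0$ and $|z_0|=r$, then
\begin{equation}\label{sixteen}
\lim_{N\to\infty}\E_N(\{z_0\},\infty)^{1/N}\ge e^{-2\mu(\sqrt{q/(1+q)})}>\frac{q}{16(1+q)} .
\end{equation}
\end{itemize}
For $g(x)=i(1-e^{ix})$, $0<r<1$ and $z_0=-r$, the first inequalities in \eqref{four} and \eqref{sixteen} are equalities.
\end{theorem}

\begin{proof}
The set $B_T$ is a continuum (see Appendix \ref{blow.app} for $T<\infty$). It contains $\infty$ and a point of modulus $d_T$. The map $z\mapsto r/z$ sends it to a continuum in the unit disc that contains $0$ and a point of modulus $q$. Gr\"otzsch's theorem gives $\varrho(\D_r,B_T)\ge e^{-\mu(q)}$, and (i) follows from Theorems \ref{finite.thm} and \ref{infinite.thm}.

The set $\{z_0\}^+$ is a continuum containing $0$ and $z_0$. So (ii) follows from Theorem \ref{infinite.thm} and Teichm\"uller's theorem. The equalities are verified in Section \ref{case.sec}.
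\end{proof}

In (ii) the model may be designed with full knowledge of the one trajectory that it has to reproduce. Even then, the rate improves only by a bounded factor.

\medskip

For $M\ge2$ one may ask for the first harmonic alone. Some condition on $g$ is then needed. If $g(x)=g_0+g_Me^{iMx}$, then $z_{1,N}$ is coupled only to the variables $z_{1+jM,N}$, and discarding the others gives the rate $q^M$. The next theorem shows that such behavior is exceptional.

\begin{theorem}\label{first.thm}
Let $M'=0$, $\Im g_0>0$ and $T=\infty$, and let $q$ be as in \eqref{q}. Assume that the zeros $x_1,\dots,x_M$ of $g$ modulo $2\pi$ are simple and that
\begin{equation}\label{generic}
1/g'(x_1),\dots,1/g'(x_M)\ \text{ are linearly independent over }\mathbb Q .
\end{equation}
This holds for almost every choice of the coefficients. Then
\begin{equation}\label{firstbound}
\liminf_{N\to\infty}\E^1_N(\D_r,\infty)^{1/N}\ge\frac{q}{4(1+\sqrt{1+q})^2}>\frac q{24}.
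\end{equation}
The limiting constant $1/16$ as $q\to0$ is sharp. For every $c>1/16$ there is such a $g$ with $\limsup_N\E^1_N(\D_r,\infty)^{1/N}<cq$ for all small $r$.
\end{theorem}

The proof is given in Appendix \ref{first.app}.

\section{A Case Study}\label{case.sec}

In this section, we evaluate the optimal rate for \eqref{case}. Here $\E_N=\E_N^1$,
$$
\varphi_t(z)=\frac{ze^{iat}}{1-z(1-e^{iat})},\qquad
B_T=\Big\{\frac1{1-e^{iat}}:\ 0\le t\le T\Big\}\quad(T<\infty).
$$
Thus $q=r\max_{0\le t\le T}|1-e^{iat}|$, in agreement with \cite[Section 5]{CMS25}. The bound \eqref{four} holds for every $a$ as long as $q<1$.

Let $0<\phi\le\pi/2$ and $r\le\sin\phi$. Since $\frac d{dt}\ln|z|\le|z|-\sin\phi$, the disc $\D_r$ is forward invariant. By \eqref{exact}, for finite $T$ the optimal exponent is the modulus of the unit disc slit along the spiral arc
$$
\{r(1-e^{iat}):\ 0\le t\le T\}.
$$
The rate of the finite sections is the distance from the origin to the farthest point of the same arc.

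For $a=i$ we have $B_T=[(1-e^{-T})^{-1},\infty]$ and $q=r(1-e^{-T})$, for all $0<T\le\infty$. If $0<r<1$, the sets $\D_r$, $[0,r]$ and $[-r,0]$ are forward invariant. Up to M\"obius maps, the corresponding rings are the extremal rings of Gr\"otzsch and Teichm\"uller. Theorems \ref{finite.thm} and \ref{infinite.thm} give the following values.
$$
\renewcommand{\arraystretch}{1.5}
\begin{array}{c|c|c|c}
K&\text{finite sections}&\lim\E_N(K,T)^{1/N}&\text{as }q\to0\\ \hline
\D_r&q&e^{-\mu(q)}&\sim q/4\\
{[0,r]}&q&e^{-2\mu(\sqrt q)}&\sim q/16\\
{[-r,0]}&q&e^{-2\mu(\sqrt{q/(1+q)})}&\sim q/16
\end{array}
$$
For $T=\infty$, the last two rows also apply to the single initial states $r$ and $-r$. This proves the equalities in Theorem \ref{four.thm}.

The optimal rate in the second row is Jacobi's nome for the elliptic modulus $\sqrt q$. For example, take $x_0=i\ln2$ and the entire time range. The finite sections have rate $1/2$, and the best possible rate is exactly $e^{-\pi}\approx0.0432$.

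\subsection{Comparison with other governing functions}

The gain in Theorem \ref{four.thm}(i) can be arbitrarily close to one. For $g(x)=i(1-e^{iMx})$, the variable $z^M$ obeys the equation for $a=i$ with time scaled by $M$. If $r<1$, the ring between $\D_r$ and $B_T$ is an $M$-fold cover of a Gr\"otzsch ring. Hence
$$
\lim_{N\to\infty}\E_N(\D_r,T)^{1/N}=e^{-\mu(q^M)/M}>4^{-1/M}q .
$$

For real $g$, the unit circle $\mathbb T$ of all real initial states is invariant, so \eqref{exact} holds for every finite $T$. For $g(x)=\sin x$ we have $f(z)=(z^2-1)/2$ and
$$
B_T=[0,\tanh(T/2)]\cup[\coth(T/2),\infty].
$$
The condenser consists of two Gr\"otzsch rings, whose capacities add. Therefore
$$
\lim_{N\to\infty}\E_N(\mathbb T,T)^{1/N}=e^{-\mu(\tanh(T/2))/2}.
$$
So the least dimension that gives accuracy $\eps$ is asymptotic to $C_T\ln(1/\eps)$ as $\eps\to0$, where $C_T=2/\mu(\tanh(T/2))$. As $T\to\infty$, $C_T\sim4T/\pi^2$.

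\appendix

\section{Trajectories that blow up}\label{blow.app}

We first recall the standard local picture at infinity, cf.\ \cite{BD}. The function $\tau(z)=\int_\infty^zd\zeta/f(\zeta)$ is holomorphic near $\infty$, with a zero of order $M$ there. Hence
\begin{equation}\label{chi}
\tau=\chi^M
\end{equation}
for a conformal coordinate $\chi$ at $\infty$ with $|\chi(z)|\asymp1/|z|$. Along solutions, $d\tau/dt=1$.

At a finite end $t_*$ of its interval of existence, a maximal solution leaves every compact subset of $X$. So it tends to $\infty$, or possibly to $0$ if $M'\ge1$. In the first case $\chi(z(t))^M=t-t_*$. Thus $|z(t)|\asymp|t-t_*|^{-1/M}$, and up to time shifts exactly $M$ solutions reach $\infty$ in finite forward time. If $M'\ge1$, the variable $1/z$ gives in the same way $M'$ solutions that reach $0$, and $|z(t)|\asymp|t-t_*|^{1/M'}$ at any finite end where $z(t)\to0$.

Consequently, for finite $T$, the set $B_T$ consists of $\Ch\setminus X$ and $M+M'$ arcs attached to it. Each component of $B_T$ is a nondegenerate continuum containing a point of $\Ch\setminus X$. The set $B_T\cap X$ contains no zero of $f$. For $\xi\in B_T\cap X$, we denote the blow-up time by $t_\xi\le T$.

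Expanding the divided difference of $f$ gives
$$
D(z,\xi):=\frac{f(z)-f(\xi)}{z-\xi}=\sum_{k\in I\cup\{0\}}p_k(\xi)z^k,\qquad
p_k(\xi)=\begin{cases}i\sum_{m\ge k}g_m\xi^{m-k},&k\ge0,\\[2pt]-i\sum_{m<k}g_m\xi^{m-k},&k<0.\end{cases}
$$

\begin{lemma}\label{identity.lem}
Let $T<\infty$, $\xi\in B_T\cap X$ and $z\notin B_T$. Then
\begin{equation}\label{identity}
\frac{f(\xi)}{\xi-z}=D(z,\xi)+\sum_{k\in I}\int_0^{t_\xi}p_k(\varphi_s(\xi))\,\partial_s\big(\varphi_s(z)^k\big)\,ds-i\nu\sum_{m=-M'}^Mg_m\varphi_{t_\xi}(z)^m,
\end{equation}
where $\nu=0$ if the trajectory of $\xi$ ends at $\infty$, and $\nu=1$ if it ends at $0$. Moreover,
\begin{equation}\label{L1}
\sup_{\xi\in B_T\cap X}\int_0^{t_\xi}|p_k(\varphi_s(\xi))|\,ds<\infty,\qquad k\in I.
\end{equation}
\end{lemma}

\begin{proof}
For $k>0$, $p_k$ is a polynomial in $\xi$ of degree at most $M-1$. For $k<0$, it is a polynomial in $1/\xi$ of degree at most $M'-1$. So near a finite end $t_*$ of a maximal solution, $p_k$ is $O(|t-t_*|^{-1+1/M})$ or $O(|t-t_*|^{-1+1/M'})$. Hence $p_k$ is integrable over the last $T$ units of time of each of the $M+M'$ solutions above, or over its whole life span if that is shorter. This proves \eqref{L1}.

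Write $z_s=\varphi_s(z)$ and $\xi_s=\varphi_s(\xi)$. These never coincide, and
$$
\frac{d}{ds}\,\frac{f(z_s)}{z_s-\xi_s}
=f(z_s)\Big(\frac{f'(z_s)}{z_s-\xi_s}-\frac{f(z_s)-f(\xi_s)}{(z_s-\xi_s)^2}\Big)
=f(z_s)\,\partial_zD(z_s,\xi_s)=\sum_{k\in I}p_k(\xi_s)\,\partial_s(z_s^k).
$$
As $s\to t_\xi$, the quotient $f(z_s)/(z_s-\xi_s)$ tends to $i\nu\sum_mg_mz_{t_\xi}^m$. Integrating over $[0,t_\xi)$ and using $f(\xi)/(\xi-z)=f(z)/(\xi-z)+D(z,\xi)$ gives \eqref{identity}.
\end{proof}

\begin{lemma}\label{basin.lem}
The boundary of the basin $\Omega$ of a sink lies in the closure $B_*$ of $\bigcup_{T<\infty}B_T$.
\end{lemma}

\begin{proof}
The domain $\Omega$ lies in a component $\Omega'$ of $\Ch\setminus B_*$. The maps $\varphi_t$, $t\ge0$, are holomorphic on $\Omega'$ and omit the infinite set $B_1$. By Montel's theorem they form a normal family. Every limit as $t\to\infty$ equals $z_*$ on $\Omega$, hence on $\Omega'$. Thus $\Omega'=\Omega$.
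\end{proof}

\section{Proofs of Theorems \ref{finite.thm} and \ref{infinite.thm}}\label{main.app}

We write $\|\cdot\|_K$ for the supremum norm on $K$. For a finite-dimensional space $V$ of bounded functions on $K$, we use the seminorm $[u]_V=\inf_{v\in V}\|u-v\|_K$. Constants never depend on $N$ or $V$.

\subsection{Lower bounds}

Let $K\subset\C$ and $B\subset\Ch$ be disjoint nonempty compact sets. Fix $b\in\C\setminus(K\cup B)$ and put
$$
\kappa_\xi(z)=\frac{\xi-b}{\xi-z},\qquad\kappa_\infty=1 .
$$
This kernel is continuous on $K\times B$, and its modulus is at least some $c_0>0$ there. The first lemma is an instance of the maximal-volume method, cf.\ \cite{GT}.

\begin{lemma}\label{cauchy.lem}
If $\dim V\le n$, then $\sup_{\xi\in B}[\kappa_\xi]_V\ge c_0(n+1)^{-2}\varrho(K,B)^n$.
\end{lemma}

\begin{proof}
We may assume that $\varrho=\varrho(K,B)>0$. Let $\Delta_n$ be the maximum of $|\det[\kappa_{\xi_l}(z_j)]_{j,l=1}^n|$ over $z_j\in K$ and $\xi_l\in B$, with $\Delta_0=1$. By Cauchy's determinant formula, adjoining a row $z$ and a column $\xi$ to a nonsingular matrix of this form multiplies its determinant by
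$$
\kappa_\xi(z)\frac{R(z)}{R(\xi)},\qquad R(z)=\prod_{j=1}^n(z-z_j)\kappa_{\xi_j}(z).
$$
The degree of $R$ is at most $n$. By \eqref{rho} and induction, $\Delta_{n+1}\ge c_0\varrho^n\Delta_n>0$.

Let ${\bf C}$ be a matrix attaining $\Delta_{n+1}$. By Cramer's rule, the entries of ${\bf C}^{-1}$ have modulus at most $\Delta_n/\Delta_{n+1}$. Put $\delta=\sup_B[\kappa_\xi]_V$. Replacing the $n+1$ columns of ${\bf C}$ by their approximants from $V$ gives a singular matrix ${\bf C}-{\bf E}$, where the entries of ${\bf E}$ have modulus at most $\delta$. Hence
$$
1\le\|{\bf C}^{-1}\|_\infty\|{\bf E}\|_\infty\le(n+1)^2\delta\,\Delta_n/\Delta_{n+1},
$$
which proves the lemma.
\end{proof}

\begin{lemma}\label{transfer.lem}
Let $T<\infty$, let $K$ be compact and disjoint from $B_T$, and let $b\notin K\cup B_T$. There are $C>0$ and $0<\theta<1$ with the following property. If $V$ contains $z^k$ for $k\in I\cup\{0\}$, and $[\varphi_t^k]_V\le\eps$ for all $k\in I$ and $0\le t\le T$, then
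\begin{equation}\label{transfer}
\sup_{\xi\in B_T}[\kappa_\xi]_V\le Cm^2(\eps+\theta^m)\quad\text{for all integers }m\ge1 .
\end{equation}
\end{lemma}

\begin{proof}
By local existence in complex time and compactness, $t\mapsto\varphi_t^k|_K$ extends holomorphically to a complex neighborhood of $[0,T]$. So its Chebyshev series in $t$, truncated at degree $m$, is a polynomial $P_m$ with
$$
\|\varphi_t^k-P_m(t)\|_K+\|\partial_t\varphi_t^k-P_m'(t)\|_K\le C\theta^m,\qquad0\le t\le T.
$$
Markov's inequality holds for every seminorm, by the Hahn--Banach theorem. It gives $\max_t[P_m'(t)]_V\le(2m^2/T)\max_t[P_m(t)]_V$. Therefore $[\partial_t\varphi_t^k]_V\le Cm^2(\eps+\theta^m)$.

Now apply $[\cdot]_V$ to \eqref{identity}, as a function of $z$. Since $D(\cdot,\xi)\in V$, \eqref{L1} yields
$$
\Big[\frac{f(\xi)}{\xi-\,\cdot\,}\Big]_V\le Cm^2(\eps+\theta^m),\qquad\xi\in B_T\cap X.
$$
The rational function $(\xi-b)/f(\xi)$ has no pole on the compact set $B_T$. Indeed, $f$ has no zero in $B_T\cap X$, has a pole of order $M+1$ at $\infty$, and does not vanish at $0$ if $M'\ge1$. This proves \eqref{transfer} on $B_T\cap X$, and by continuity on $B_T$.
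\end{proof}

\begin{proof}[Proof of \eqref{lower}]
We may assume that $\varrho=\varrho(K,B_T)>0$. Take a model of dimension $N$ with error $\eps<\infty$. Let $V$ consist of the bounded functions in the span of the components of $\Psi$ and the monomials $z^k$, $k\in I\cup\{0\}$. Then $\dim V\le N+M+M'+1$ and $[\varphi_t^k]_V\le\eps$. Lemmas \ref{cauchy.lem} and \ref{transfer.lem} give
$$
\eps\ge c\,m^{-2}N^{-2}\varrho^N-\theta^m .
$$
Take $m=C_1N$. If the integer $C_1$ is large enough, the second term is at most half of the first for all $N\ge1$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{infinite.thm}]
The set $K^+$ is a compact, forward invariant subset of $\Omega$. Arguing as for \eqref{shift}, and adding one constant state to represent $z_*$, we get
\begin{equation}\label{plus}
\E_{N+1}(K^+,\infty)\le\E_N(K,\infty)\le\E_N(K^+,\infty).
\end{equation}
So we may assume that $K=K^+$, and that $\varrho=\varrho(K,B_\infty)>0$. Choose $b\in\Omega\setminus K$. Take a model with error $\eps$ on $[0,\infty)$, and define $V$ as in the previous proof. The map $\xi\mapsto\kappa_\xi$ is holomorphic on $\Ch\setminus K$. Hence $\ln[\kappa_\xi]_V$ is subharmonic there, and it is locally bounded above independently of $V$.

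Fix $0<\omega<1$. In the spherical metric, choose $\delta>0$ smaller than the distance from $K$ to $B_\infty$, and smaller than half the diameter of each component of $B_1$. Let $0<\eta<\delta$. By Lemma \ref{basin.lem} and compactness, there is a finite $T\ge1$ such that every $\xi\in\partial\Omega$ is within distance $\eta$ of a component of $B_T$. That component also meets the circle of radius $\delta$ about $\xi$.

By Beurling's projection theorem \cite[Section III.9]{GM}, this circle has harmonic measure $O(\sqrt{\eta/\delta})$ at $\xi$, in the disc with $B_T$ removed. We fix $\eta$, and with it $T$, so that this is at most $\omega$. The two-constants theorem and \eqref{transfer} give
$$
[\kappa_\xi]_V\le C\big(m^2(\eps+\theta^m)\big)^{1-\omega}
$$
on $\partial\Omega$, and by the maximum principle on $B_\infty$. Lemma \ref{cauchy.lem} bounds the supremum of the left side from below by $cN^{-2}\varrho^N$. With $m=N^2$ we obtain $\liminf_N\E_N(K,\infty)^{1/N}\ge\varrho^{1/(1-\omega)}$. Now let $\omega\to0$.
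\end{proof}

\subsection{Upper bounds}

We start with the classical rational interpolation of Walsh \cite{Walsh}.

\begin{lemma}\label{walsh.lem}
Let $K$ and $B$ be disjoint nonempty compact sets with $\infty\in B$, and let $\varrho(K,B)<\rho<1$. Then there are a neighborhood $U$ of $K$ with compact closure in $\C\setminus B$, a compact set $\Gamma\subset\C\setminus B$, and linear operators $\Pi_N$ of rank at most $N$, whose values are rational functions, such that
$$
\|u-\Pi_Nu\|_U\le C\rho^N\|u\|_\Gamma\quad\text{for all $u$ holomorphic on }\C\setminus B .
$$
\end{lemma}

\begin{proof}
By \eqref{rho} there are $n$, $U$ and a rational function $R$ of degree at most $n$ with $|R|>1$ on $B$ and $|R|\le\rho^n$ on $\overline U$. Choose a cycle $\Gamma$ in $\{|R|>1\}\setminus B$ for which Cauchy's formula holds on the compact set $\{|R|\le1\}$. With $m=\lfloor N/n\rfloor$, put
$$
\Pi_Nu(z)=\frac1{2\pi i}\int_\Gamma\frac{u(\xi)}{\xi-z}\Big(1-\frac{R(z)^m}{R(\xi)^m}\Big)d\xi .
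$$
This is a polynomial of degree less than $mn$ divided by the denominator of $R^m$. The estimate holds because $|R(z)/R(\xi)|\le\rho^n$ on $U\times\Gamma$.
\end{proof}

Let $Lu=fu'$, so that $\partial_t(\varphi_t^k)=L(\varphi_t^k)$. The next lemma uses the familiar principle that Galerkin projection in an energy inner product preserves stability, cf.\ \cite{Rowley}. We build the inner product from finitely many trajectories, so that the dissipated energy controls the supremum norm.

\begin{lemma}\label{galerkin.lem}
Let $K$ be compact and forward invariant, and let $U\subset X$ be an open neighborhood of $K$. Let $V$ be a space of holomorphic functions on $U$ with $\dim V\le N$. Assume that $T<\infty$, or else that $T=\infty$, $K$ lies in the basin of a sink $z_*$, and all functions in $V$ vanish at $z_*$. Then there is a linear operator $G$ on $V|_K$ such that, for every $C^2$ curve $v(t)$ in $V$ with residual $h=Lv-\partial_tv$,
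$$
\sup_{0\le t\le T}\|e^{tG}v(0)-v(t)\|_K\le CN\Big(\|h(0)\|_U+\int_0^T\big(\|h\|_U+\|\partial_th\|_U\big)dt\Big).
$$
\end{lemma}

\begin{proof}
Let $n=\dim V|_K$, which we may assume positive. Choose $z_1,\dots,z_n\in K$ to maximize the modulus of the determinant of a basis evaluated at these points. By Cramer's rule,
\begin{equation}\label{fekete}
\|u\|_K\le n|u|_0\quad(u\in V),\qquad\text{where }|u|_0^2=\frac1n\sum_{j=1}^n|u(z_j)|^2 .
\end{equation}
Put $\beta=1$ if $T<\infty$ and $\beta=0$ otherwise, and define
$$
\langle u,w\rangle=\frac1n\sum_{j=1}^n\int_0^\infty e^{-\beta s}u(\varphi_s(z_j))\overline{w(\varphi_s(z_j))}\,ds .
$$
If $\beta=0$, we use this only for functions that vanish at $z_*$. In that case $\varphi_s\to z_*$ exponentially and uniformly on $K$. So in both cases the associated seminorm satisfies $\|u\|\le C\|u\|_U$. It is a norm on $V|_K$ by \eqref{fekete}. Integration by parts gives
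\begin{equation}\label{energy}
2\Re\langle Lu,u\rangle=\beta\|u\|^2-|u|_0^2 .
\end{equation}
By invariance, $Lu|_K$ depends only on $u|_K$. Let $P$ be the orthogonal projection onto $V|_K$, and put $G=PL$.

The error $y(t)=e^{tG}v(0)-v(t)$ satisfies $\dot y=Gy+Ph$. By \eqref{energy},
$$
\frac d{dt}\|y\|^2+|y|_0^2\le\beta\|y\|^2+2\|h\|\,\|y\| .
$$
This gives first $e^{-\beta t/2}\|y(t)\|\le\|y(0)\|+\int_0^t\|h\|\,ds$, and then, after integration,
$$
\Big(\int_0^T|y|_0^2\,dt\Big)^{1/2}\le C\Big(\|y(0)\|+\int_0^T\|h\|\,dt\Big).
$$
The same estimate applies to $\dot y$, which solves the same equation with $\partial_th$ in place of $h$. We have $y(0)=0$, $\dot y(0)=Ph(0)$ and $|y(t)|_0^2\le2\int_0^T|y|_0|\dot y|_0\,ds$. The Cauchy--Schwarz inequality and \eqref{fekete} finish the proof.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems \ref{finite.thm} and \ref{infinite.thm}]
Let $T<\infty$ and $\varrho(K,B_T)<\rho<1$. Apply Lemma \ref{walsh.lem} to $K$ and $B_T$, and let $V$ be the range of $\Pi_N$. For $k\in I$, put $u(t)=\varphi_t^k$ and $v(t)=\Pi_Nu(t)$. Then
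\begin{equation}\label{approx}
\|\partial_t^j(v-u)\|_U\le C\rho^N,\qquad j=0,1,2,\quad0\le t\le T.
\end{equation}
The residual of $v$ is $h=(L-\partial_t)(v-u)$. By Cauchy's estimates, $h$ and $\partial_th$ are $O(\rho^N)$ on a smaller neighborhood of $K$. Lemma \ref{galerkin.lem}, applied on that neighborhood, gives $\|e^{tG}v(0)-\varphi_t^k\|_K\le CN\rho^N$.

Let $\Psi$ list a basis of $V|_K$, and write $G\Psi={\bf A}\Psi$ and $v(0)={\bf c}_k^{\mathsf T}\Psi$. Then $e^{tG}v(0)={\bf c}_k^{\mathsf T}e^{t{\bf A}}\Psi$, and neither $\Psi$ nor ${\bf A}$ depends on $k$. Hence $\E_N(K,T)\le CN\rho^N$, which completes the proof of \eqref{exact}.

For $T=\infty$ we may assume that $K=K^+$, by \eqref{plus}. Apply Lemma \ref{walsh.lem} to $K$ and $B_\infty$, and put
$$
u(t)=\varphi_t^k-z_*^k,\qquad v(t)=\Pi_Nu(t)-(\Pi_Nu(t))(z_*).
$$
Let $V$ be the range of $w\mapsto\Pi_Nw-(\Pi_Nw)(z_*)$. Since $\Gamma$ is a compact subset of $\Omega$, we have $\|\partial_t^ju\|_\Gamma\le Ce^{-\alpha t}$ for $j\le2$ and some $\alpha>0$. So \eqref{approx} holds with the additional factor $e^{-\alpha t}$, and the same argument applies. One constant state restores the terms $z_*^k$, which gives $\E_{N+1}(K,\infty)\le CN\rho^N$.
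\end{proof}

\section{Proof of Theorem \ref{first.thm}}\label{first.app}

Put $\lambda=ig_0$, $z_l=e^{ix_l}$ and $\alpha_l=\lambda/g'(x_l)=\lambda/f'(z_l)$. Partial fractions give
\begin{equation}\label{alpha}
\sum_{l=1}^M\alpha_l=-1,\qquad\frac{\lambda\,dz}{f(z)}=\sum_{l=1}^M\alpha_l\,d\ln\Big(\frac1z-\frac1{z_l}\Big),\qquad
\alpha_l=-\prod_{j\ne l}\Big(1-\frac{z_l}{z_j}\Big)^{-1}.
\end{equation}
Consider $\sum_lm_l\alpha_l$, for a nonzero integer vector $(m_l)$, as a rational function of the zeros. If all $m_l$ are equal, it is a nonzero constant. If $m_j\ne m_l$, it has a pole along $z_j=z_l$. In either case it vanishes only on a null set. So \eqref{generic} holds for almost all zeros, and hence for almost all coefficients.

Let $\psi(w)=\sum_{n\ge1}\psi_nw^n$, with $\psi_1=1$, be Poincar\'e's linearizing map at the sink $0$, and let $R_0>0$ be its radius of convergence. For $|w|<R_0$ and $t\ge0$,
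\begin{equation}\label{poincare}
\lambda w\psi'(w)=f(\psi(w)),\qquad\varphi_t(\psi(w))=\psi(e^{\lambda t}w).
\end{equation}
Thus $\psi$ maps this disc into $\Omega$. It is univalent there, because it is univalent near $0$ and each $\varphi_t$ is injective. Since $f$ is nonlinear, $R_0<\infty$.

\begin{lemma}\label{density.lem}
Under \eqref{generic}, the set $\Lambda=\{0\}\cup\{n\ge1:\ |\psi_n|R_0^n<n^{-2}\}$ has density zero.
\end{lemma}

\begin{proof}
Let $|w_0|=R_0$. If $\psi$ is bounded along some sequence in the disc tending to $w_0$, then the local existence theorem for \eqref{poincare} extends $\psi$ holomorphically to $w_0$. Otherwise $\psi(w)\to\infty$ as $w\to w_0$, and \eqref{chi} gives
$$
\chi(\psi(w))^M=\lambda^{-1}\ln(w/w_0)
$$
near $w_0$. Then $\psi$ extends to a radially slit neighborhood of $w_0$, where it is asymptotic to a nonzero multiple of $(1-w/w_0)^{-1/M}$. So the singular points on the circle are isolated. Call them $w_1,\dots,w_J$, where $J\ge1$. The transfer theorem for finitely many algebraic singularities \cite[Theorem VI.5]{FS} gives
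\begin{equation}\label{darboux}
\psi_nR_0^n=n^{1/M-1}\big(F(n)+o(1)\big),\qquad F(n)=\sum_{j=1}^J\gamma_j(R_0/w_j)^n,\quad\gamma_j\ne0 .
\end{equation}

Join $w_j$ to $w_{j'}$ by a path in $0<|w|<R_0$. Its image under $\psi$ is a loop through $\infty$ that avoids the zeros of $f$. Since $dw/w=\lambda\,dz/f(z)$, \eqref{alpha} gives $w_{j'}/w_j=e^{2\pi is}$, where $s=\sum_lm_l\alpha_l$ with integers $m_l$. Suppose that $s$ is rational. Then $\sum_l(m_l+s)\alpha_l=0$, so \eqref{generic} forces $s=-m_1\in\mathbb Z$ and $w_{j'}=w_j$. Hence no ratio of two distinct singular points is a root of unity. It follows that the mean of $|F(n)|^2$ along every arithmetic progression is $\sum_j|\gamma_j|^2>0$.

The points $((R_0/w_j)^n)_{j\le J}$ are equidistributed in their closure, which is a closed subgroup of the $J$-torus. Each of its finitely many components is the closure of the points with $n$ in one residue class. So the real-analytic function $\zeta\mapsto\sum_j\gamma_j\zeta_j$ vanishes identically on no component, and its zero set has Haar measure zero. Therefore the upper density of $\{n:|F(n)|\le\delta\}$ tends to zero with $\delta$. By \eqref{darboux}, this set contains all but finitely many elements of $\Lambda$, for each $\delta>0$.
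\end{proof}

\begin{proof}[Proof of Theorem \ref{first.thm}]
Put $\sigma=q/(1+\sqrt{1+q})^2$, so that $\sigma/(1-\sigma)^2=q/4$. Koebe's one-quarter theorem gives $d_\infty\ge R_0/4$. By Koebe's growth theorem,
$$
|\psi(w)|\le R_0\,\sigma/(1-\sigma)^2\le r\quad\text{for }|w|\le\sigma R_0 .
$$

Take a model of dimension $N$ on $\D_r$ with error $\eps$ for the first harmonic. By the Cayley--Hamilton theorem, its outputs lie in a space $V_0$ of bounded functions of $t\ge0$ with $\dim V_0\le N$. By \eqref{poincare}, $[\psi(we^{\lambda t})]_{V_0}\le\eps$ for $|w|=\sigma R_0$. Cauchy's formula on this circle gives $|\psi_n|(\sigma R_0)^n[e^{n\lambda t}]_{V_0}\le\eps$. Thus
$$
\sigma^n[e^{n\lambda t}]_{V_0}\le n^2\eps\quad\text{for }n\notin\Lambda .
$$

Regard these as functions of $v=e^{\lambda t}$, and extend them to the compact spiral $S=\{e^{\lambda t}:t\ge0\}\cup\{0\}$. Fix an integer $C_1$ with $\sigma^{C_1}<\sigma/4$. Let $V$ be spanned by $V_0$, the indicator function of $0$, and the monomials $v^n$ with $n\in\Lambda$ and $n\le C_1N$. By Lemma \ref{density.lem}, $\dim V\le N+o(N)$. For $\xi$ in $B=\{\xi\in\Ch:|\xi|\ge1/\sigma\}$ we have $\kappa_\xi(v)=(1-b/\xi)\sum_{n\ge0}(v/\xi)^n$, and so
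$$
[\kappa_\xi]_V\le C\big(N^3\eps+\sigma^{C_1N}\big).
$$
As $S$ is a continuum joining $0$ to $1$, Gr\"otzsch's theorem gives $\varrho(S,B)\ge e^{-\mu(\sigma)}>\sigma/4$. Now Lemma \ref{cauchy.lem} yields \eqref{firstbound}.

For the sharpness, let $\psi_*(\zeta)=\zeta/(1-\zeta)^2$. For $z=\psi_*(\zeta)$ we have $\zeta\psi_*'(\zeta)=z\sqrt{1+4z}$. Fix $\rho<1$. By Runge's theorem, approximate $(1+4z)^{-1/2}$ on $\psi_*(\D_\rho)$ by a polynomial. Multiply it by $1+4z$, move the zeros slightly so that \eqref{generic} holds, and normalize at the origin. This gives a polynomial $P$ with $P(0)=1$ and a zero of modulus at most $1/(4\rho)$, as close as we wish to $\sqrt{1+4z}$ on $\psi_*(\D_\rho)$.

Take $g(x)=iP(e^{ix})$, so that $f(z)=-zP(z)$, $\lambda=-1$ and $d_\infty\le1/(4\rho)$. In the coordinate $\zeta$ the equation is $\dot\zeta=-\zeta/(1+\delta(\zeta))$, where $\delta(0)=0$ and $\delta$ is uniformly small on $\D_\rho$. It is linearized by
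$$
H(\zeta)=\zeta\exp\int_0^\zeta\delta(u)\,\frac{du}u,
$$
which is close to the identity. By Rouch\'e's theorem, $\psi=\psi_*\circ H^{-1}$ is holomorphic for $|w|<\rho^2$ once the approximation is good enough. Hence $R_0\ge\rho^2$.

As $r\to0$, each $z\in\D_r$ equals $\psi(w)$ with $|w|\le(1+o(1))r$. Then $\varphi_t(z)=\psi(wv)$ with $v=e^{-t}\in[0,1]$. These functions of $v$ are holomorphic and uniformly bounded on a disc of radius $(1-o(1))R_0/r$. By Bernstein's theorem, polynomials in $v$ of degree less than $N$ approximate them on $[0,1]$ at a rate at most
$$
(1+o(1))\frac{r}{4R_0}\le(1+o(1))\frac q{16\rho^3}.
$$
Such approximants form a linear model, with ${\bf A}={\rm diag}(0,-1,\dots,1-N)$ and with $\Psi(z)$ listing their coefficients. Taking $\rho$ close to one completes the proof.
\end{proof}

\end{document}
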